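# Packing Unsplittable Flow on a Path with Few Vertical Cuts per Task

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feasible solution of the unsplittable flow on a path problem (UFP) can be drawn under the capacity profile if the rectangles of its tasks may be cut vertically at will. If they may only be sliced horizontally, twice the capacity is sufficient and sometimes necessary [Grandoni, Mömke, Wiese, and Zhou, STOC 2018]. We ask what happens in between, when each task may be cut vertically at most $k$ times. Equivalently, an offline schedule may relocate each task $k$ times.

For unit demands, one cut per task removes the factor 2 completely. For arbitrary demands, with horizontal slicing allowed, the worst-case capacity factor is $1+k^{-\Theta(k)}$ as $k$ grows. For $n$ tasks, a factor of exactly 1 takes $\Theta(\log n/\log\log n)$ cuts per task in the worst case, and $\Theta(\log n)$ if horizontal slicing is forbidden.

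If the capacities are fixed and whole tasks must be dropped instead, convergence is far slower: the worst-case fraction of lost profit is $\Theta(1/k)$. Here the upper bound needs no horizontal slicing. Together with the known PTAS for UFP, it gives in polynomial time a contiguous storage allocation with a $1-\varepsilon$ fraction of the optimal UFP profit, in which each task is relocated $O(1/\varepsilon)$ times.

## 1 INTRODUCTION

An instance of UFP consists of a path $G=(V,E)$ with positive integer capacities $u(e)$, together with a set of tasks. Task $i$ has a subpath $P(i)$ from vertex $s(i)$ to vertex $t(i)$, a positive integer demand $d(i)$, and a profit $w(i)\ge 0$. For a set $T$ of tasks, let $T_e$ be those that use edge $e$, and let $\ell(e)=d(T_e)$ be their total demand, the *load* of $e$. The set is *feasible* if $\ell\le u$.

Feasibility does not say which part of the resource a task receives. A *packing* of $T$ specifies this. It assigns to each task $i$ and each $e\in P(i)$ a set $A(i,e)\subseteq[0,\infty)$ of *heights*, which is a finite union of half-open intervals of total length $d(i)$. Different tasks get disjoint sets on each edge. The packing is

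- *under* a function $g$ if always $A(i,e)\subseteq[0,g(e))$;
- *exact* if it is under $\ell$;
- *contiguous* if every $A(i,e)$ is an interval, that is, if no task is sliced horizontally.

A task is *cut* at an inner vertex of its path if its sets on the two incident edges differ. In a *$k$-cut packing*, every task is cut at most $k$ times.

One may think of the path as time, and of the heights as memory cells or processors, of which only the first $u(e)$ are available at time $e$. A cut is then a moment at which a job is stopped and moved.

Grandoni, Mömke, Wiese, and Zhou [12] contrast two extremes. With unlimited cuts, every feasible set can be packed under $u$. With no cuts, their *horizontal slicing lemma* gives a packing under $2u$, and two unit tasks on three edges show that this factor is optimal. It is the reason why their boxed solutions keep only half of the profit of the small tasks. We study the range between the extremes: *how much of the factor 2 do $k$ cuts per task recover?*

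### 1.1 Our results and techniques

All our packings are computed offline, in deterministic polynomial time. For unit demands the factor disappears at once.

**Theorem 1.** *Every set of unit-demand tasks has an exact contiguous 1-cut packing.*

One cut *on average* is easy: when a task ends, move the topmost task into its place. However, this rule can move one task arbitrarily often. We instead uncross tasks in an order in which each step offers a choice between two tasks to cut. These pairs form a forest, so each task needs to be chosen at most once.

If we group the heights $g$ at a time into machines, Theorem 1 keeps exactly $\lceil \ell(e)/g\rceil$ machines busy at every time $e$, simultaneously for all $g$, with at most one migration per job. For general demands, it shows that one cut per *unit slice* suffices. Different slices of a task may then be cut at different vertices. Our next results show that this is unavoidable.

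**Theorem 2.**

(a) *For every $\varepsilon\in(0,1]$, every feasible set has a packing under $(1+\varepsilon)u$ with $O\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ cuts per task.*

(b) *For every $k\ge1$, some feasible set with only two distinct demands has no $k$-cut packing under $(1+\varepsilon_k)u$, where $1/\varepsilon_k=4(4k+5)(2k+1)^{4k+4}$.*

Thus $k$ cuts reduce the factor in the horizontal slicing lemma to $1+k^{-\Theta(k)}$, regardless of the number of tasks and the range of the capacities. For the factor 1 we obtain the following.

**Theorem 3.**

(a) *If each edge is used by at most $\omega$ tasks, there is an exact packing with $O(\log\omega/\log\log\omega)$ cuts per task, and an exact contiguous packing with $O(\log\omega)$ cuts per task.*

(b) *Some sets of at most $n$ tasks admit an exact $k$-cut packing only for $k=\Omega(\log n/\log\log n)$. Some admit an exact contiguous one only for $k=\Omega(\log n)$.*

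The upper bounds that use horizontal slicing rest on a second one-cut result, for arbitrary demands when each task contains an end of the path. We use it inside a recursion in which every task takes part in only a constant number of calls.

Finally, we keep the capacities and drop tasks instead. By Theorem 2, a *fractional* solution needs to give up only a $k^{-\Omega(k)}$ fraction of each task. Integral solutions behave very differently.

**Theorem 4.**

(a) *For every $\varepsilon\in(0,1)$, every feasible set $T$ has a subset of profit at least $(1-\varepsilon)w(T)$ that has a contiguous packing under $u$ with $O(1/\varepsilon)$ cuts per task.*

(b) *For all $k\ge0$ and $\eta>0$ there is a feasible set $T$ with $w(T)>0$ such that every subset with a $k$-cut packing under $u$, contiguous or not, has profit at most $(1-\frac1{k+2}+\eta)\,w(T)$.*

Part (a) makes no assumption on the demands or capacities and uses no resource augmentation. Applied to the output of the PTAS for UFP [10], it yields the algorithm stated in the abstract. Its proof creates slack on each edge, uses Theorem 1 to put tiny tasks into boxes, and stacks the tasks in order of the slack available to them.

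### 1.2 Other related work

We are not aware of earlier work on these trade-offs. The best bounds we know of are the factor 2 without cuts [12], and an exact packing with $O(\log n)$ cuts from the folklore decomposition into dyadic intervals. Factor-2 arguments close to the horizontal slicing lemma appear in storage allocation [9] and in optical network design [1, 14]. Without migration, it is NP-hard to minimize busy time [17] or the area under the skyline of a unit-demand packing [8].

Finding the most profitable set with a contiguous 0-cut packing is the *storage allocation problem*. It has a $(2+\varepsilon)$-approximation [15], and a $(63/32+\varepsilon)$-approximation for uniform capacities [16]. These ratios refer to the optimum of that problem. Theorem 4 allows relocations, but compares with the larger UFP optimum.

For the peak height of contiguous 0-cut packings of small tasks, we use a theorem of Buchsbaum et al. [5]. Online memory allocation has recently been studied with fragmentation of requests [3] and with relocation [13]. Those papers concern a single memory bound, and do not bound the number of moves of each task under a varying profile.

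## 2 OVERVIEW AND PRELIMINARIES

Section 3 proves the two one-cut results. Section 4 proves Theorems 2(a) and 3(a), Section 5 proves Theorem 4(a), and Section 6 proves all lower bounds.

We number the vertices from left to right and write $[a,b]$ for a subpath. Two subpaths *meet* if they share an edge. A *piece* of a task is its restriction to a subpath, with the same demand. In upper bounds, $\log x$ and $\log x/\log\log x$ stand for positive constants when $x$ is small. Sections 3.2 and 4 work for arbitrary positive rational demands.

A family of subpaths is *laminar* if any two that meet are nested.

**Fact 5.** *Tasks with laminar paths have an exact contiguous 0-cut packing.*

*Proof.* Sort them by non-increasing length, and put each directly above the earlier ones that contain it. □

**Fact 6.** *Suppose the inner vertices of a path have non-negative weights of total at most $W$, and let $\theta>0$. The path can be split at no more than $W/\theta$ vertices so that the inner vertices of each part have total weight less than $\theta$.*

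*Proof.* Scan from left to right. Split at a vertex as soon as the weight seen since the last split, including this vertex, reaches $\theta$. □

## 3 PACKINGS WITH ONE CUT

### 3.1 Unit demands

*Proof of Theorem 1.* View the tasks as real intervals. Move each endpoint by less than $1/2$ so that all endpoints are distinct. This preserves the set of tasks over the midpoint of each edge, and we read off the final packing at these midpoints.

A *track* is an interval tiled by pieces of tasks. We maintain a set of current tracks, whose endpoints we call *active*. Initially every task is a track.

In each step, let $b$ be the leftmost active right endpoint, and let $a$ be the active endpoint directly before it. Then $a$ is a left endpoint. Let $X$ be the track ending at $b$, and let $Y$ be the track starting at $a$. If $X=Y$, we output this track. Otherwise $X$ starts before $a$ and $Y$ ends after $b$, and we have two options:

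- (L) Cut $X$ at $a$, output its part on $[a,b]$, and join the rest of $X$ to $Y$.
- (R) Cut $Y$ at $b$, output its part on $[a,b]$, and join $X$ to the rest of $Y$.

Both options produce tracks with the same intervals. After the step, no active endpoint lies in $[a,b]$. Hence the output tracks are laminar, and stacking them as in Fact 5 gives an exact contiguous packing. It remains to choose the options.

We claim that every active endpoint $c$ strictly inside a current track $Z$ lies strictly inside a piece of $Z$, and that *the task $o(Z,c)$ owning this piece does not depend on the earlier choices*. This holds initially. Under either option, a joined track agrees with $X$ to the left of $a$ and with $Y$ to the right of $b$. Since no active endpoint remains in $[a,b]$, the claim follows by induction.

Option (L) cuts only the task $o(X,a)$, and option (R) cuts only $o(Y,b)$. By the claim, we can define in advance a graph on the tasks with one edge $\{o(X,a),o(Y,b)\}$ for each step with $X\ne Y$.

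This graph is a forest. To see this, give each current track a *group* of tasks. Groups are singletons at first, and a joined track gets the union of the two groups. The groups of current tracks are disjoint, and each contains the owners of all pieces of its track. So every edge connects two different groups, which are then united, and no edge closes a cycle.

Root each tree of the forest. In each step, choose the option that cuts the child end of the corresponding edge. A task has at most one parent, so it is cut at most once. □

### 3.2 Anchored tasks

A task is *anchored* if its path contains an end vertex of $G$, and *spanning* if it contains both.

**Lemma 7.** *Every set of anchored tasks has an exact 1-cut packing in which the spanning tasks are not cut.*

*Proof.* Let $G=[0,m]$. Call a non-spanning task *left* if it starts at $0$, and *right* if it ends at $m$. Scan the vertices from left to right, handling ends before starts at each vertex.

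When a right task starts, push it onto a stack. When a left task $x$ ends, repeat the following step while $x$ has unmatched demand and the stack is not empty: match as much of this demand as possible with unmatched demand of the top task $y$, and pop $y$ if it is now fully matched.

A step that matches an amount $\alpha$ creates two rectangles of height $\alpha$, a *long* one on $[0,m]$ and a *short* one on $[s(y),t(x)]$. We fill them with a horizontal slice of height $\alpha$ from each of the two tasks.

- If the step exhausts $x$, cut the slice of $x$ at $s(y)$. Its right part fills the short rectangle. Its left part and the slice of $y$ fill the long one.
- Otherwise the step exhausts $y$. Cut the slice of $y$ at $t(x)$ and proceed symmetrically.

A task is exhausted at most once, so it is cut at most once. Each spanning task, and the unmatched slice of each other task, forms a rectangle of its own.

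By Fact 5, it suffices to show that the paths of the rectangles are laminar. Suppose two of them are $[p,q]$ and $[p',q']$ with $p<p'<q<q'$. Since $q<m$, the first comes from a left task $x$ with $t(x)=q$. Since $p'>0$, the second comes from a right task $y$ with $s(y)=p'$. As $p'<q<q'$, task $y$ stays on the stack throughout the processing of $x$. Thus $x$ is fully matched, and only with tasks that start at $p'$ or later. This gives $p\ge p'$, a contradiction. □

## 4 PACKING ALL TASKS

We first treat paths with few edges, and then reduce the general case to them.

### 4.1 Short paths

**Lemma 8.** *Let $\beta\ge2$ and $D\ge0$ be integers. Every set of tasks on a path with at most $\beta^D$ edges has an exact packing in which spanning tasks are not cut, anchored tasks are cut at most $2D$ times, and all tasks are cut at most $\beta+4D$ times.*

*Proof.* The case $D=0$ is trivial. For $D\ge1$, split the path into at most $\beta$ *blocks* with at most $\beta^{D-1}$ edges each.

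Split each anchored task into its *main part*, which consists of the blocks that it contains, and the rest, which is anchored in one block. Either may be empty. Pack the main parts by Lemma 7. On each block they occupy a fixed interval $[0,\lambda)$.

Cut every other task at all block boundaries in its interior. Then pack the remaining pieces in each block by induction, and lift this packing by the value $\lambda$ of the block. The result is exact.

A spanning task is not cut. An anchored task gets at most $1+1+2(D-1)$ cuts. Any other task either lies in one block, where induction applies, or is cut at between $1$ and $\beta-1$ boundaries. In the latter case all its pieces are anchored in their blocks, and all but two are spanning there. It then gets at most $\beta-1+4(D-1)$ cuts. □

Taking $\beta=\max\{2,\lceil\sqrt{\log q}\,\rceil\}$ shows that $K(q)=O(\log q/\log\log q)$ cuts per task suffice on a path with at most $q$ edges.

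### 4.2 The algorithm

The following recursion is in the spirit of the boxing procedure of [5] and of the pillar method for circle graphs [7], from which we take the word *pillar*.

A call receives a subpath $S$ and some unplaced pieces contained in $S$. Each of them is either a whole task or a *stub*. A stub has one end at an end of $S$ and the other in the interior of $S$. The first call receives $G$ and $T$.

If $S$ has at least two edges, the call chooses a set of vertices of $S$, the *pillars*. They include both ends of $S$ and at least one inner vertex. The subpaths between consecutive pillars are the *children* of $S$.

The call *trims* each stub, and each whole task that has a pillar in its interior. This means cutting it at the first and last pillar on its path. Trimming gives a possibly empty *middle part* and up to two *remainders*. A remainder has one end at an end of a child, and the other in the interior of that child. Whole tasks that are not trimmed are passed to the child containing them. If $S$ is a single edge, all received tasks count as middle parts and there is no further call.

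A height is *blocked* for $S$ if an already placed piece uses it on some edge of $S$. To place the middle parts, contract each child to an edge and pack them exactly by Lemma 8. Then apply the increasing, length-preserving map from $[0,\infty)$ onto the unblocked heights. This creates no overlaps and no further cuts. Afterwards we recurse on the children.

Every piece placed before the call will have one fixed set of heights on the edges it shares with $S$. Call a placed piece *loose* for $S$ if it meets $S$ without containing it, and let $\lambda(S)$ be the total demand of the loose pieces. The blocked heights have measure at most $\lambda(S)$ plus the demand of the placed pieces that contain $S$. Therefore

$$\text{on each } e\in S, \text{ the middle parts of this call lie below } \ell(e)+\lambda(S). \tag{1}$$

Middle parts of earlier calls are never loose. There are $O(|E|)$ calls, and each introduces polynomially many new interval endpoints, so the running time is polynomial. It remains to specify the pillars and the treatment of the remainders.

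*Proof of Theorem 3(a).* As pillars take the ends of $S$, the ends of all stubs, and one arbitrary inner vertex. Every remainder becomes a stub of its child.

Each stub uses the first or last edge of $S$. So there are at most $2\omega$ stubs and at most $2\omega+2$ children. Trimming a stub leaves no remainder, so each task consists of at most three middle parts. No piece is loose. By (1) the packing is exact, and each task has at most $2+3K(2\omega+2)$ cuts.

For a contiguous packing, take the same middle parts but place them differently. In each call, build a balanced binary hierarchy of subpaths over the children, and split every middle part into $O(\log\omega)$ members of this hierarchy. The hierarchies of all calls together form a laminar family, so Fact 5 applies. □

### 4.3 General case

In general there are too many stubs to give each its own pillar. We therefore allow a call, after placing its middle parts, to *park* a remainder in a child $S'$. This places the remainder, uncut, at the lowest heights that are not blocked for $S'$. It is then loose for $S'$. As in (1), it lies below $\ell(e)+\lambda(S')$ on each of its edges, where $\lambda(S')$ is evaluated after all parking.

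The space wasted by parking does not accumulate. Once the recursion reaches a subpath that a parked piece does not meet, that piece no longer blocks any heights.

*Proof of Theorem 2(a).* Let $M=3/\varepsilon$ and $\mu(S)=\min_{e\in S}u(e)$. Each stub is labelled *young* or *old*. We maintain two invariants at the start of each call.

1. We have $\lambda(S)\le\varepsilon\mu(S)$, and each loose piece has exactly one end in the interior of $S$.
2. The young stubs have total demand at most $2M\mu(S)$, and the old stubs at most $2\mu(S)$.

Both hold for the first call. Consider a call in which $S$ has at least two edges, and write $\mu=\mu(S)$. An edge of $S$ is *high* if its capacity exceeds $M\mu$, and *low* otherwise.

*Choice of pillars.* Weight each inner vertex by the demand of the stubs and loose pieces that have an end there. The total weight is at most $(2M+3)\mu$. Fact 6 with $\theta=\varepsilon\mu$ gives a set $Q$ of $O(1/\varepsilon^2)$ vertices.

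If a vertex of $Q$ lies in the interior of a maximal subpath of high edges, take the two ends of that subpath as pillars. Otherwise take the vertex itself. Add the ends of $S$ and the ends of an edge of capacity $\mu$. There are $O(1/\varepsilon^2)$ children, and every pillar in the interior of $S$ is incident to a low edge.

*Remainders.* Fix a child $S'$, and note that $\mu(S')\ge\mu$. The remainders of whole tasks become the young stubs of $S'$. Each of these tasks has an end of $S'$ in its interior, so it uses a low edge incident to that end. Their total demand is thus at most $2M\mu\le 2M\mu(S')$. For the remainders of stubs there are two cases.

- *No vertex of $Q$ is in the interior of $S'$.* Park all of them. Each loose piece of $S'$ then contributes its demand to the weight of an inner vertex of $S'$. Hence $\lambda(S')<\varepsilon\mu\le\varepsilon\mu(S')$. There are no old stubs.
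- *Some vertex of $Q$ is in the interior of $S'$.* Then all edges of $S'$ are high, so $\mu(S')>M\mu$. Park the remainders of the old stubs. This gives $\lambda(S')\le(\varepsilon+2)\mu\le\varepsilon M\mu\le\varepsilon\mu(S')$. The remainders of the young stubs become old stubs, with total demand at most $2M\mu\le2\mu(S')$.

A parked piece has only one end in the interior of its child, and so at most one in the interior of any subpath of that child. Thus both invariants are preserved. By (1) and the corresponding bound for parked pieces, the packing is under $\ell+\varepsilon u\le(1+\varepsilon)u$.

*Number of cuts.* A task is trimmed at most once as a whole task. Each of its two remainders is trimmed once as a young stub and at most once as an old stub, and whatever is left is parked. So the task consists of at most five middle parts and two parked pieces. It has at most $6+5K(O(1/\varepsilon^2))$ cuts. □

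## 5 PACKING ALMOST ALL PROFIT

We now prove Theorem 4(a). For $\sigma\ge0$, the *truncated load* of an edge is
$$\ell^\sigma(e)=\sum_{i\in T_e}\min\{d(i),\sigma\}.$$
We start by creating slack. The next lemma is a variant of the slack lemma of [11], with a linear dependence on the accuracy. It is proved in Appendix A.

**Lemma 9.** *Let $N\ge2$ be an integer, and let $\delta(e)=\max\{\sigma\ge0:\ell^\sigma(e)\ge N\sigma\}$. One can compute $R\subseteq T$ such that $w(R)\le 4w(T)/(N-1)$ and $d(R\cap T_e)\ge\delta(e)$ for every edge $e$.*

### 5.1 Uniform slack

We use the following theorem.

**Theorem 10 (Buchsbaum et al. [5]).** *For tasks with maximum load $L$ and maximum demand $h$, one can compute in polynomial time a contiguous 0-cut packing of height at most $L+O(h^{1/7}L^{6/7})$.*

This controls only the peak height. Theorem 1 lets us turn it into a bound on every edge.

**Lemma 11.** *There is an absolute integer constant $C_0$ with the following property. Let $\sigma>0$, let $N\ge2$ be an integer, and suppose that $\ell^\sigma(e)\le N\sigma$ for all $e$. Then one can compute a subset of profit at least $(1-2/N)w(T)$, with a contiguous packing under $\ell+C_0\sigma$ that has $O(\log N)$ cuts per task.*

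*Proof.* Call a task *tiny* if $d(i)\le\sigma/N^7$. Each edge is used by at most $N^8$ tasks that are not tiny. The load $\tau(e)$ of the tiny tasks is at most $N\sigma$. Let $\nu$ be the number of tiny tasks. We assume $\nu>0$, since otherwise Theorem 3(a) applies directly.

*Assigning pieces to bands.* Replace each tiny task $i$ by $\nu_i=\lceil \nu d(i)/\sigma\rceil$ copies of unit demand, and pack all copies by Theorem 1. Divide the heights of this packing into consecutive *bands* of $\nu$ units each. The copies have load at most $\nu\tau(e)/\sigma+\nu$, so they use at most $\tau(e)/\sigma+2$ bands on edge $e$.

For each tiny task, choose one copy uniformly and independently at random. Cut the task where this copy is cut, and assign each of its at most two pieces to the band that the copy uses there. Since $d(i)/\nu_i\le\sigma/\nu$, the expected demand assigned to one band on one edge is at most $\sigma$.

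We remove overloads by alteration, as in [6]. Discard task $i$ if, on the first edge of one of its pieces, the total demand assigned to the band of that piece exceeds $(1+2/N)\sigma$. Afterwards every band has load at most $(1+2/N)\sigma$ on every edge $e$. Indeed, among the surviving pieces of the band that use $e$, consider one that starts last. All of them use its first edge.

Fix the choice for $i$, and fix one of its pieces. Let $Y$ be the demand that the other tasks assign to its band on its first edge. Then $\mathbb EY\le\sigma$ and $\operatorname{Var}Y\le(\sigma/N^7)\,\mathbb EY\le\sigma^2/N^7$. If this piece causes $i$ to be discarded, then $Y-\mathbb EY\ge\sigma/N$. So the discarded profit is at most
$$\Phi=\sum_{i\text{ tiny}} w(i)\sum_{\text{pieces of } i}(N/\sigma)^2\,(Y-\mathbb EY)^2,$$
and $\mathbb E\Phi\le 2w(T)/N^5\le 2w(T)/N$. Expanding $\Phi$ gives polynomially many terms, each depending on at most three choices. The method of conditional expectations therefore finds choices with $\Phi\le 2w(T)/N$.

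*Packing the boxes.* For each band, and each maximal subpath on which the copies use that band, create a *box* on this subpath. Every surviving piece belongs to one box. By Theorem 10, the pieces of a box can be packed contiguously and without cuts within height $(1+c/N)\sigma$, for an absolute constant $c$.

Treat each box as a task with this demand. The load of the boxes on $e$ is at most
$$(1+c/N)(\tau(e)+2\sigma)\le\tau(e)+C_0\sigma$$
for a suitable $C_0$, because $\tau(e)\le N\sigma$. Each edge is used by at most $N^8+N+2$ boxes and non-tiny tasks. Pack these exactly and contiguously by Theorem 3(a), with $O(\log N)$ cuts each. A tiny task has at most one cut of its own, and inherits the cuts of at most two boxes. □

### 5.2 General case

*Proof of Theorem 4(a).* Apply Lemma 9 with $N=\lceil6/\varepsilon\rceil+1$, and remove $R$. The remaining load is at most $u-\delta$.

Since demands are integers, $\ell^\sigma(e)=|T_e|\sigma$ for $\sigma\le1$. Hence either $\delta(e)=0$ or $\delta(e)\ge1$. Define $\operatorname{type}(e)=-1$ in the first case, and $\operatorname{type}(e)=\lfloor\log_2\delta(e)\rfloor$ in the second. As in [12], the type of a task is the minimum type of its edges. By the maximality of $\delta(e)$,
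$$\operatorname{type}(e)\le j\quad\Longrightarrow\quad \ell^\sigma(e)\le N2^{j+1}\ \text{ for all }\sigma\le2^{j+1}. \tag{2}$$

A task of type $j$ that uses an edge $e$ also uses the nearest edge of type at most $j$ on the left of $e$, or the nearest one on the right (possibly $e$ itself). So, for $\sigma\le 2^{j+1}$, the tasks of type $j$ have truncated load at most $4N2^j$ on *every* edge.

We pack the types in increasing order. Let $\ell_{\le j}$ be the load of the tasks of $T\setminus R$ of type at most $j$, and let $\gamma(j)=2^j-\frac12$. We maintain that, after type $j$, the packing is under
$$\ell_{\le j}(e)+\gamma\big(\min\{j,\operatorname{type}(e)\}\big). \tag{3}$$

Taking $\sigma=1$ above shows that each edge is used by at most $2N$ tasks of type $-1$. Theorem 3(a) packs them exactly and contiguously with $O(\log N)$ cuts each. Since $\gamma(-1)=0$, this gives (3) for $j=-1$.

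Now let $j\ge0$. Put $C=2(C_0+1)$ and $\sigma=2^j/C$. The tasks of type $j$ have truncated load at most $4CN\sigma$. Apply Lemma 11 to them, with $4CN$ in place of $N$. We must lift the resulting packing above the earlier tasks.

Each task of type $j$ lies in a maximal subpath $S$ of edges of type at least $j$. Every task of smaller type that meets $S$ uses one of the at most two edges adjacent to $S$, and so has at most one end in the interior of $S$. These two edges have type at most $j-1$. By (2), the values $\min\{d(i),\sigma\}$ of these tasks therefore sum to at most $2N2^j=2CN\sigma$.

Use these values as weights on the ends that lie in the interior of $S$, and apply Fact 6 with $\theta=\sigma$. This splits $S$ at no more than $2CN$ vertices. The ends in the interior of a part $S'$ have total weight less than $\sigma$, so none of their demands was truncated. Consequently $\ell_{\le j-1}$ varies by less than $\sigma$ on $S'$.

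On each part $S'$, lift the packing of the type-$j$ tasks by
$$\max_{e\in S'}\ell_{\le j-1}(e)+\gamma(j-1).$$
By (3) for $j-1$, they now lie above all earlier tasks. On $e\in S'$ they lie below
$$\ell_{\le j}(e)+\gamma(j-1)+(C_0+1)\sigma=\ell_{\le j}(e)+\gamma(j).$$
Edges of type less than $j$ are unaffected, so (3) holds for $j$.

Since $\gamma(\operatorname{type}(e))\le\delta(e)$, the final packing is under $u$. Each task has at most $2CN+O(\log N)=O(1/\varepsilon)$ cuts. The lost fraction of the profit is at most $4/(N-1)+2/(4CN)\le\varepsilon$. □

## 6 LOWER BOUNDS

### 6.1 Frames and rays

Our main construction makes short-lived tall tasks force long-lived thin tasks to move. The resulting trade-off between branching and depth resembles the one for worst-case set union [4].

Take a complete $\beta$-ary tree whose root has depth $0$ and whose leaves have depth $r$. Each node $v$ gets a subpath $P_v$. For a leaf, this is a single edge. For an inner node, it consists of the subpaths of its children in order, with one extra edge before the first, between any two consecutive ones, and after the last. The path $G$ is $P_{\rm root}$ followed by one more edge. Distinct nodes of equal depth have vertex-disjoint subpaths.

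There is one task for each node.

- A leaf $z$ has a *ray* of demand $d_z$, from the left end of $P_z$ to the right end of $G$.
- An inner node $v$ has a *frame* on $P_v$, of demand $H=\sum_z d_z$.

Set $u=\ell$. Let $v^-$ and $v^+$ be the edges directly before and after $P_v$; the root has only $v^+$. Let $W_v^-$ be the total demand of the leaves to the left of $P_v$. Let $W_v^+$ be $W_v^-$ plus the total demand of the leaves in the subtree of $v$. If $v$ has depth $j$, the frames on $v^\pm$ are those of its $j$ proper ancestors, and
$$u(v^\pm)=jH+W_v^\pm.$$

Fix a $k$-cut packing of some of the tasks. Call $v$ *quiet* if no frame of a proper ancestor is cut at a vertex of $P_v$, including its ends. For a quiet node, these frames occupy the same set $A_v$ of heights on $v^-$ and on $v^+$. For the root, $A_v$ is empty.

One cut affects at most one node of each depth. So the fraction of nodes of depth $j$ that are not quiet is at most
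$$k\,(1+\beta+\dots+\beta^{j-1})/\beta^j\le k/(\beta-1). \tag{4}$$

*Proof of Theorem 2(b).* Let $\beta=2k+1$, $r=4k+4$, and $d_z=1$ for all leaves, so that $H=\beta^r$. Suppose that all tasks have a $k$-cut packing under $u+\frac14$.

For a node $v$ of depth $j$, let
$$J_v=[\,jH+W_v^-,\ jH+W_v^+).$$
These intervals are pairwise disjoint over all nodes, and $|J_v|=\beta^{r-j}\ge1$.

Let $v$ be quiet. The capacity of $v^-$ shows that $A_v$ covers at most $\frac14$ of a unit of $J_v$. On $v^+$, the unused heights below $u(v^+)+\frac14$ have measure exactly $\frac14$. Hence, on $v^+$, the rays cover a subset of $J_v$ of measure at least $|J_v|-\frac12\ge|J_v|/2$.

By (4), at least half of the nodes of each depth are quiet. So the set of heights that rays use on at least one edge has measure at least $(r+1)H/4>(k+1)H$. But each of the $H$ rays uses at most $k+1$ different sets, each of measure 1. This is a contradiction.

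Finally, $u\le(r+1)H$, so $(1+\varepsilon_k)u\le u+\frac14$. □

*Proof of Theorem 4(b).* Let $r=k+1$, and let the ray of the $t$-th leaf from the left have demand $3^t$. Then $W_z^-<d_z/2$ for every leaf $z$. The task of a node of depth $j$ gets profit $\beta^{-j}$, so $w(T)=k+2$.

Fix a $k$-cut packing of $T'\subseteq T$ under $u$. We claim that every root-to-leaf path contains a node that is not quiet or whose task is not in $T'$.

Suppose that the path to leaf $z$ contains no such node, and let $v$ be its node of depth $j$. The set $A_v$ has measure $jH$ and lies below $jH+W_v^-$. Therefore
$$\big|[0,jH)\setminus A_v\big|\le W_v^-\le W_z^-<d_z/2.$$
On $v^+$, the ray of $z$ avoids $A_v$ and lies below $(j+1)H$. So more than half of it lies in $[jH,(j+1)H)$. This holds for each $j=0,\dots,k+1$. The ray thus uses $k+2$ different sets of heights, which is impossible with $k$ cuts. This proves the claim.

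Choose a leaf uniformly at random. Each node lies on its path with probability equal to the profit of the node's task. The claim, (4), and a union bound give
$$1\le w(T\setminus T')+\frac{rk}{\beta-1}.$$
The theorem follows by taking $\beta$ large. □

### 6.2 Exact packings

*Proof of Theorem 3(b).* The instance for Theorem 2(b) has at most $2(2k+1)^{4k+4}$ tasks and no exact $k$-cut packing. This proves the first statement.

For the second, take the path $[0,m+1]$ with tasks $x_i=[0,i]$ and $y_i=[i,m+1]$ for $i=1,\dots,m$. Their $2m$ demands are distinct powers of two. Consider an exact contiguous $k$-cut packing.

On each edge, the bottom of a task equals the total demand of the tasks below it, and so determines that set of tasks. Hence a task is cut whenever the set below it changes. The *breaks* of $x_i$ (or of $y_i$) are its cut vertices together with vertex $i$. Each task has at most $k+1$ breaks.

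For $i<j$, the tasks $y_i$ and $x_j$ have a common break $v\in[i,j]$:

- If $y_i$ is below $x_j$ on their first common edge, then $x_j$ is cut at $i$.
- If $x_j$ is below $y_i$ on their last common edge, then $y_i$ is cut at $j$.
- Otherwise their order changes at some vertex in between, and both are cut there.

We finish with a counting argument of the kind used for hub labels on a path. Charge $1/(j-i)$ to the pair $(x_j,v)$ if $j-v\ge v-i$, and to $(y_i,v)$ otherwise. A charged pair $(x_j,v)$ has $t:=j-v\ge1$. It is charged by at most $t+1$ values of $i$, each time by at most $1/t$, so its total charge is at most 2. The same holds for $(y_i,v)$. Therefore
$$4m(k+1)\ \ge\ \sum_{1\le i<j\le m}\frac1{j-i}=\Omega(m\log m).$$
So $k=\Omega(\log m)$. □

All tasks of the last instance are anchored. With horizontal slicing, Lemma 7 packs them exactly with one cut each.

## A PROOF OF LEMMA 9

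We run the covering algorithm of Bar-Noy et al. [2], in primal-dual form. The factor 4 below is their analysis. We compare the cost with $w(T)$ instead of with an optimal cover.

Start with $B=\emptyset$. While some edge has positive *deficit* $\delta(e)-d(B\cap T_e)$, choose an edge $e$ with maximum deficit $\rho$. Charge every task $i\in T_e\setminus B$ at rate $\min\{d(i),\rho\}$, until the total charge of one of them, summed over all iterations, reaches its profit. Add this task to $B$.

When no positive deficit is left, examine the tasks of $B$ in reverse order of addition. Delete each one whose removal creates no positive deficit. Let $R$ be the result. It satisfies $d(R\cap T_e)\ge\delta(e)$ for all $e$.

Fix an iteration with edge $e$ and deficit $\rho$, and let $B$ denote the set at its start.

*The total charging rate is at least $(N-1)\rho$.* Since $\rho\le\delta(e)$, we have $\min\{d(i),\rho\}\ge\frac{\rho}{\delta(e)}\min\{d(i),\delta(e)\}$. Using $d(B\cap T_e)<\delta(e)$, we get
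$$\sum_{i\in T_e\setminus B}\min\{d(i),\rho\}\ \ge\ \frac{\rho}{\delta(e)}\big(N\delta(e)-d(B\cap T_e)\big)\ \ge\ (N-1)\rho.$$
In particular, there is always a task to charge.

*The tasks of $R$ are charged at total rate at most $4\rho$.* Let $i\in(R\cap T_e)\setminus B$. When $i$ was examined for deletion, all of $B\cup R$ was still present. As $i$ was kept, some edge $e_i\in P(i)$ satisfies
$$d\big((R\cap T_{e_i})\setminus(B\cup\{i\})\big)<\delta(e_i)-d(B\cap T_{e_i})\le\rho.$$
Consider those tasks $i$ for which $e_i$ equals $e$ or lies to its left, and take one with $e_i$ closest to $e$. All the others use this edge $e_i$, so their total demand is less than $\rho$. This group is therefore charged at rate at most $2\rho$. The same holds for the tasks with $e_i$ to the right of $e$.

Every task of $R$ is charged exactly its profit, and no task is charged more than its profit. Summing the two bounds over all iterations gives $w(R)\le 4w(T)/(N-1)$. □
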